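# On Approximate Reformulations of Robust Fractional 0-1 Programs with Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple-ratio robust fractional 0-1 programs in which one polyhedral uncertainty set couples the numerators and denominators of different ratios. We assume that the factors by which each numerator and its denominator differ from their nominal values lie in a fixed convex polygon $T$. For an explicit constant $\rho(T)$, we give a compact mixed-integer conic quadratic program whose solution is within a factor $\rho(T)$ of the robust optimum, for any number of ratios. A compact mixed-integer linear program (MILP) attains $\rho(T)+\epsilon$ for any fixed $\epsilon>0$. We then prove that every smaller factor is $\Sigma_2^p$-hard to attain. Hence, no polynomial-size MILP does better unless the polynomial hierarchy collapses. For nonnegative coefficients with relative deviations of at most $\delta<1$, the threshold is $\frac12\big(1+1/\sqrt{1-\delta^2}\big)$, or about $1.077$ for deviations of 50%. The same threshold is exact for unconstrained mixed logit assortment optimization with polyhedral uncertainty in the preference weights.

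**Keywords:** fractional 0-1 programming • robust optimization • convex envelopes • polynomial hierarchy • assortment optimization

## 1. Introduction

When an objective function is a sum of ratios, one source of uncertainty usually affects several of them. For example, an error in the estimated appeal of a product changes the choice probabilities of every customer class that considers it. Formally, let $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$, and $\mathbb B=\{0,1\}$. Let $X\subseteq\mathbb B^n$ be a nonempty set given by linear inequalities, and let $\Xi=\{\xi\mid D\xi\le d\}$ be a nonempty polytope of scenarios. Given deviation vectors $d^a_{ij}$ and $d^b_{ij}$, define

$$A_i(x,\xi)=a_{i0}+\sum_{j\in J}\big(a_{ij}+\xi^\top d^a_{ij}\big)x_j,\qquad B_i(x,\xi)=b_{i0}+\sum_{j\in J}\big(b_{ij}+\xi^\top d^b_{ij}\big)x_j .$$

The robust fractional 0-1 program is

$$Z^\star=\max_{x\in X}F(x),\qquad\text{where}\quad F(x)=\min_{\xi\in\Xi}\sum_{i\in I}\frac{A_i(x,\xi)}{B_i(x,\xi)}.\tag{RFP}$$

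We write $A_i^0(x)=A_i(x,0)$ and $B_i^0(x)=B_i(x,0)$ for the nominal values. We do not require $0\in\Xi$.

**Assumption 1.** *All data are rational, and $A_i^0(x)\ge0$ and $B_i^0(x)>0$ for all $x\in X$ and $i\in I$.*

Mehmanchi et al. (2020) derive exact mixed-integer linear programming (MILP) reformulations of RFP for five budgeted uncertainty sets. Four of these sets let each ratio vary independently of the others. The fifth couples the ratios but has certain denominators. Thus, the inner minimization either separates or is linear. The authors show that general polyhedral uncertainty makes a single ratio NP-hard, and they suggest conic quadratic reformulations as a research direction.

This leaves open what a single-level formulation can achieve when the inner problem is a coupled, nonconvex sum of ratios. NP-hardness does not settle the question, because MILPs are themselves NP-hard. We answer it for polyhedral sets with bounded relative deviations by giving a conic formulation and a matching lower bound.

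Throughout, $x\in X$ is called *$\rho$-optimal* if $F(x)\ge Z^\star/\rho$, and $|\cdot|$ is the Euclidean norm.

### 1.1. Relevant Literature

**1.1.1. Fractional Programming.** Borrero et al. (2017) survey deterministic fractional 0-1 programs. Conic formulations for them are given by Şen et al. (2018) and Mehmanchi et al. (2019). The inner problem of RFP is a continuous sum-of-ratios problem, which is NP-hard (Matsui 1996, Freund and Jarre 2001). Replacing each ratio with its convex envelope is a standard bounding technique; see Tawarmalani and Sahinidis (2001) for rectangles and Locatelli and Schoen (2014) for polygons. We use this known relaxation. Our contributions are to embed it in a compact formulation in which $x$ is a variable, to compute its exact loss, and to prove that this loss is unavoidable.

**1.1.2. Robust Optimization.** Budgeted uncertainty is due to Bertsimas and Sim (2004), and Goerigk and Lendl (2021) study sets with several local budgets. Robust single-ratio problems are treated by Rusmevichientong and Topaloglu (2012) and Gorissen (2015). He et al. (2026) reformulate assortment problems with uncertain class proportions, where the inner problem is linear. Ben-Tal et al. (2015) dualize convex inner problems. In a nonfractional setting, Gómez and Xie (2022) first relax a nonconvex inner problem and obtain a conic counterpart with a constant-factor guarantee.

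Woeginger (2021) explains why $\Sigma_2^p$-hardness obstructs compact MILPs. Grüne and Wulf (2025) and Poss et al. (2026) classify many robust problems with linear objectives in this way. We are not aware of earlier matching approximation bounds for RFP with coupled ratios.

### 1.2. Structure and Contributions

- In Section 2, we describe relative deviations by a polygon $T$ and define $\rho(T)$ in closed form. We also show that exact optimization is $\Sigma_2^p$-complete for two coupled ratios.
- In Section 3, we give a conic formulation with factor $\rho(T)$ and a MILP with factor $\rho(T)+\epsilon$ (Theorem 1). Neither has integer variables other than $x$.
- In Section 4, we prove that every factor below $\rho(T)$ is $\Sigma_2^p$-hard, even when $\Xi$ is a product of simplices (Theorem 2).
- In Section 5, we obtain the exact threshold for unconstrained mixed logit assortment optimization with bounded relative errors in the preference weights (Theorem 3).

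## 2. Model of Coupled Uncertainty

### 2.1. Deviation Shapes

A *shape* is a convex polygon $T\subset(0,\infty)^2$ that has rational vertices and contains $(1,1)$. Segments and points are allowed. An instance of RFP *has shape $T$* if, for all $i\in I$, $x\in X$, and $\xi\in\Xi$,

$$A_i(x,\xi)=s\,A_i^0(x)\quad\text{and}\quad B_i(x,\xi)=t\,B_i^0(x)\qquad\text{for some }(s,t)\in T.\tag{1}$$

We regard $T$ as fixed and (1) as a promise on the input. The condition limits how far each ratio can move, but not how different ratios depend on one another.

The main example is the rectangle

$$T(\delta_a,\delta_b)=[1-\delta_a,1+\delta_a]\times[1-\delta_b,1+\delta_b]$$

for rational $\delta_a,\delta_b\in[0,1)$. An instance has this shape whenever its nominal data are nonnegative and

$$|\xi^\top d^a_{ij}|\le\delta_a\,a_{ij},\qquad|\xi^\top d^b_{ij}|\le\delta_b\,b_{ij}\qquad\forall i\in I,\ j\in J,\ \xi\in\Xi.\tag{2}$$

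Other polygons express dependence between a numerator and its denominator.

One could apply the existing formulations by giving each ratio its own copy of $\Xi$. This decoupling can be costly.

**Example 1.** Let $X=\{(1,0),(0,1)\}$ and $\Xi=\{\xi\in\mathbb R^m\mid\sum_i|\xi_i|\le1\}$. Let the $i$th ratio be

$$\frac{(1+\delta\xi_i)x_1+cx_2}{(1-\delta\xi_i)x_1+x_2},$$

where $c$ is slightly larger than $(1-\delta)/(1+\delta)$. The decoupled model selects $(0,1)$, which has value $mc$. By Jensen's inequality, $F(1,0)\ge m(1-\delta/m)/(1+\delta/m)$. The loss therefore approaches the factor $(1+\delta)/(1-\delta)$. □

### 2.2. The Constant $\rho(T)$

Define

$$\rho(T)=\max_{(s,t),\,(s',t')\in T}\ \frac{t\,t'\,\big(\sqrt s+\sqrt{s'}\big)^2}{\big(t'\sqrt s+t\sqrt{s'}\big)^2}.\tag{3}$$

Taking two equal points shows that $\rho(T)\ge1$.

Let $f(s,t)=s/t$, and let $L_f$ be a Lipschitz constant of $f$ on $T$. Let $\varphi$ be the convex envelope of $f$ on $T$. That is, $\varphi(z)$ is the minimum of $\sum_kp_kf(z_k)$ over all convex combinations $z=\sum_kp_kz_k$ of points of $T$. By Carathéodory's theorem, three points suffice. The next result is an inequality of Cassels–Kantorovich type (see Watson 1955).

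**Proposition 1.** *We have $\varphi\le f\le\rho(T)\varphi$ on $T$. Moreover, if $z=(s,t)$ and $z'=(s',t')$ attain (3) and $\theta=\sqrt s/(\sqrt s+\sqrt{s'})$, then*

$$f\big((1-\theta)z+\theta z'\big)=\rho(T)\big((1-\theta)f(z)+\theta f(z')\big).\tag{4}$$

**Proof.** Clearly, $\varphi\le f$. For the second inequality, we must show that

$$\frac{\sum_kp_ks_k}{\big(\sum_kp_kt_k\big)\big(\sum_kp_kf(z_k)\big)}\le\rho(T)\tag{5}$$

for all points $z_k=(s_k,t_k)\in T$ and all probability vectors $p$.

Fix the points and the value of $\sum_kp_ks_k$. The admissible vectors $p$ form a polytope whose vertices have at most two nonzero entries. The logarithm of the denominator in (5) is concave in $p$, so it is minimized at a vertex. Thus, it suffices to consider two points $z,z'$.

If one weight is zero, the left-hand side of (5) equals one. Otherwise, let the weights be proportional to $1$ and $u>0$. The left-hand side then equals

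$$\frac{W+s+s'}{W+st'/t+s't/t'},\qquad\text{where } W=\frac su+us'\ge2\sqrt{ss'}.$$

If this fraction exceeds one, then it is decreasing in $W$. At $W=2\sqrt{ss'}$, it equals the expression in (3). This proves (5). Because $W=2\sqrt{ss'}$ for $u=\sqrt{s/s'}$, we also obtain (4). □

**Proposition 2.** *(a) Let $\kappa=\sqrt{(1+\delta_a)/(1-\delta_a)}$ and $\beta=\min\{\kappa,(1+\delta_b)/(1-\delta_b)\}$. Then*

$$\rho\big(T(\delta_a,\delta_b)\big)=\frac{\beta(1+\kappa)^2}{(\beta+\kappa)^2}.$$

*In particular, $\rho(T(\delta,\delta))$ equals*

$$\rho_\delta:=\frac12\Big(1+\frac1{\sqrt{1-\delta^2}}\Big).$$

*(b) We have $\rho(T)=1$ if and only if $T$ lies on a line through $(1,1)$ whose direction $(\Delta_a,\Delta_b)$ satisfies $\Delta_b(\Delta_a-\Delta_b)\le0$.*

**Proof.** With $k=\sqrt{s'/s}$ and $y=t'/t$, the expression in (3) is

$$\frac{y(1+k)^2}{(y+k)^2}=1+\frac{(y-1)(k^2-y)}{(y+k)^2}.\tag{6}$$

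(a) By symmetry, assume $1\le k\le\kappa$. For $y\le1$, expression (6) is at most one. For $y\ge1$, it is nondecreasing in $k$. At $k=\kappa$, it increases in $y$ up to $y=\kappa$ and then decreases. Hence, the maximum is attained at $(k,y)=(\kappa,\beta)$. If $\delta_a=\delta_b=\delta$, then $\beta=\kappa$ and $\kappa+1/\kappa=2/\sqrt{1-\delta^2}$, which gives $\rho_\delta$.

(b) Note that $k^2/y=f(z')/f(z)$. By (6), $\rho(T)>1$ exactly when $t$ and $f$ both increase strictly between some two points of $T$. Such points exist near any interior point of $T$. Along a line through $(1,1)$, the derivatives of $t$ and $f$ are $\Delta_b$ and $(\Delta_a-\Delta_b)/t^2$, and the claim follows. □

We have $\rho_\delta=1+\delta^2/4+O(\delta^4)$, whereas the loss in Example 1 is of first order in $\delta$; see Table 1.

**Table 1.** Loss Factors for Relative Deviations of at Most $\delta$

| $\delta$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
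|---|---|---|---|---|---|
| Decoupling (Example 1) | 1.222 | 1.667 | 3 | 7 | 19 |
| Threshold $\rho_\delta$ | 1.003 | 1.016 | 1.077 | 1.256 | 1.647 |

### 2.3. RFP with Two Coupled Ratios Is $\Sigma_2^p$-Complete

A MILP can be solved in polynomial time with an NP oracle. Therefore, any polynomial-time procedure that builds MILPs and calls a solver on them is a polynomial-time algorithm with an NP oracle. If such an algorithm solves a $\Sigma_2^p$-hard problem, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses. The following result thus explains why we turn to approximation. Its proof is in Appendix A.

**Proposition 3.** *Fix $m\ge2$ and a rational $\delta\in(0,1)$. Given $L$ and an instance of shape $T(\delta,\delta)$ with $m$ ratios, deciding whether $Z^\star\ge L$ is $\Sigma_2^p$-complete, even if $X=\mathbb B^n$.*

## 3. Conic and Linear Reformulations

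We replace each ratio with its convex envelope and dualize the resulting inner problem. The range of a ratio depends on $x$, but (1) lets us work with a single envelope for all $x$.

### 3.1. Affine Minorants

For $\Lambda>0$, let

$$Q=\big\{(c,\lambda,\mu)\in[-\Lambda,\Lambda]^3\ \big|\ c+\lambda(s-1)+\mu(t-1)\le s/t\ \text{ for all }(s,t)\in T\big\}.$$

**Proposition 4.** *For a sufficiently large integer $\Lambda$ that depends only on $T$,*

$$\varphi(s,t)=\max_{(c,\lambda,\mu)\in Q}\ \{c+\lambda(s-1)+\mu(t-1)\}\qquad\forall(s,t)\in T.\tag{7}$$

*Moreover, $Q$ is representable by linear constraints and one three-dimensional rotated second-order cone for each edge of $T$.*

**Proof.** We first verify the known fact (Laraki 2004) that $\varphi$ is Lipschitz. Let $z=\sum_{k=1}^3p_kz_k$ attain $\varphi(z)$, and let $z'\in T$. Consider the linear system

$$y_k\in p_kT\quad(k=1,2,3),\qquad y_1+y_2+y_3=z'.$$

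It is feasible, as $y_k=p_kz'$ shows, and its matrix depends only on $T$. By the error bound of Hoffman (1952), it has a solution with $\sum_k|y_k-p_kz_k|\le H|z'-z|$, where $H$ depends only on $T$. Hence,

$$\varphi(z')\le\sum_{k:\,p_k>0}p_kf(y_k/p_k)\le\varphi(z)+L_fH|z'-z|.$$

It follows that $z\mapsto\min_{z'\in T}\{\varphi(z')+L_fH|z-z'|\}$ is a convex, $L_fH$-Lipschitz extension of $\varphi$ to $\mathbb R^2$. Its subgradients at points of $T$ give supporting affine functions with uniformly bounded coefficients. Conversely, every affine minorant of $f$ is at most $\varphi$. This proves (7).

Next, write $\ell(s,t)=c+\lambda(s-1)+\mu(t-1)$. For fixed $t$, the function $s-t\,\ell(s,t)$ is affine in $s$. Thus, it is nonnegative on $T$ if and only if it is nonnegative on every edge. (A segment or a point counts as one edge.) Consider an edge with endpoints $(s_0,t_0)$ and $(s_1,t_1)$, at which $\ell$ takes the values $\ell_0$ and $\ell_1$. Along this edge,

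$$s-t\ell=e_0(1-\vartheta)^2+2e_{01}\vartheta(1-\vartheta)+e_1\vartheta^2,\qquad\vartheta\in[0,1],$$

where $e_0=s_0-t_0\ell_0$, $e_1=s_1-t_1\ell_1$, and $2e_{01}=s_0+s_1-t_0\ell_1-t_1\ell_0$. These three quantities are affine in $(c,\lambda,\mu)$. The quadratic is nonnegative on $[0,1]$ if and only if $e_0,e_1\ge0$ and $e_{01}\ge-\sqrt{e_0e_1}$. The last condition holds exactly when some $e\le e_{01}$ satisfies $e^2\le e_0e_1$. □

### 3.2. The Reformulation (CF[$Q$])

Consider the problem

$$\begin{aligned}
\max\ \ &\sum_{i\in I}\nu_i-d^\top\gamma&&(\mathrm{CF}[Q])\\
\text{s.t.}\ \ &D^\top\gamma+\sum_{i\in I}\sum_{j\in J}\big(\omega^a_i\,d^a_{ij}+\omega^b_i\,d^b_{ij}\big)x_j=0\\
&B_i^0(x)\,\nu_i=A_i^0(x)\,c_i,\qquad B_i^0(x)\,\omega^a_i=\lambda_i&&\forall i\in I\\
&B_i^0(x)\,\omega^b_i=A_i^0(x)\,h_i,\qquad B_i^0(x)\,h_i=\mu_i&&\forall i\in I\\
&x\in X,\quad\gamma\ge0,\quad(c_i,\lambda_i,\mu_i)\in Q&&\forall i\in I.
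\end{aligned}$$

Apart from $Q$, its only nonlinear terms are products of $x_j$ with $c_i,\nu_i,\omega_i^a,\omega_i^b$, and $h_i$. Multiply each numerator and its denominator by a common positive integer so that the nominal data are integral. Then $B_i^0(x)\ge1$ on $X$, and these five variables are bounded in absolute value by $\Lambda(1+\sum_{j=0}^n|a_{ij}|)$.

The standard four inequalities for the product of a binary and a bounded variable therefore linearize all products exactly. Beyond the description of $X$ and the dual of the description of $\Xi$, the result has $O(mn)$ continuous variables, $O(mn)$ linear constraints, and $O(m)$ cones.

**Proposition 5.** *Let $G(x)$ be the optimal value of $\mathrm{CF}[Q]$ for a fixed $x\in X$. Then $G(x)\le F(x)\le\rho(T)\,G(x)$.*

**Proof.** We omit the argument $x$ and set $R_i=A_i^0/B_i^0\ge0$. The equations give

$$\nu_i=c_iR_i,\qquad\omega_i^a=\lambda_i/B_i^0,\qquad\omega_i^b=\mu_iR_i/B_i^0.$$

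By linear programming duality, maximizing over $\gamma$ yields

$$G(x)=\max_{(c_i,\lambda_i,\mu_i)\in Q,\ i\in I}\ \min_{\xi\in\Xi}\ \sum_{i\in I}\Big[c_iR_i+\lambda_i\frac{A_i(\xi)-A_i^0}{B_i^0}+\mu_iR_i\frac{B_i(\xi)-B_i^0}{B_i^0}\Big].$$

The objective is affine in each of the two groups of variables, and both feasible sets are compact and convex. By the minimax theorem, we may exchange the maximum and the minimum.

Fix $\xi$, and let $(s_i,t_i)$ be as in (1). The $i$th bracket equals $R_i\big(c_i+\lambda_i(s_i-1)+\mu_i(t_i-1)\big)$. By (7), its maximum over $Q$ is $R_i\varphi(s_i,t_i)$. The $i$th ratio of RFP equals $R_if(s_i,t_i)$. Apply Proposition 1 to each term, sum, and minimize over $\xi$. □

**Theorem 1.** *Fix a shape $T$. For any instance of shape $T$, let $\hat x$ be optimal for the mixed-integer conic quadratic program $\mathrm{CF}[Q]$, and let $\hat Z$ be its optimal value. Then*

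$$\hat Z\le F(\hat x)\le Z^\star\le\rho(T)\,\hat Z.$$

*For every fixed $\epsilon>0$, there is a rational polytope $Q_\epsilon$, independent of the instance, such that the MILP $\mathrm{CF}[Q_\epsilon]$ has the same guarantee with $\rho(T)+\epsilon$ in place of $\rho(T)$.*

**Proof.** Let $x^\star$ be optimal for RFP. By Proposition 5, $\hat Z=G(\hat x)\le F(\hat x)$ and $Z^\star\le\rho(T)G(x^\star)\le\rho(T)\hat Z$.

For each $z\in T$, Propositions 1 and 4 give an affine minorant $\ell$ of $f$ with $\ell(z)>f(z)/(\rho(T)+\epsilon)$. After lowering $\ell$ slightly and perturbing it, we may assume that its coefficients are rational. The strict inequality persists in a neighborhood of $z$, and finitely many such neighborhoods cover $T$.

Let $Q_\epsilon$ be the convex hull of the corresponding coefficient vectors, and enlarge $\Lambda$ if necessary. The maximum in (7), taken over $Q_\epsilon$, lies between $f/(\rho(T)+\epsilon)$ and $f$. The proof of Proposition 5 now applies with this function in place of $\varphi$. □

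## 4. Optimality of the Factor $\rho(T)$

Proposition 1 shows only that the envelope itself can lose the factor $\rho(T)$. A different formulation might do better by treating many ratios together or by adding integer variables. We now show that no polynomial-size MILP does so unless the polynomial hierarchy collapses.

Call a class of instances *$\rho'$-hard* if both of the following hold on that class:

1. Given $L>0$, it is $\Sigma_2^p$-hard to distinguish $Z^\star>\rho'L$ from $Z^\star\le L$.
2. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle always finds a $\rho'$-optimal solution.

In our reduction, each ratio responds to an average of several choices of the adversary. If these choices are consistent, they move the ratios to the points $z$ and $z'$ in (4). Otherwise, their effects largely cancel, and the ratios stay near the mean of $z$ and $z'$. This use of two-prover games follows Bellare and Rogaway (1995) and Feige (1998). The conflict graph below follows Feige et al. (1996).

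### 4.1. A Family of Games

We rely on two published results.

**Fact 1** (Haviv et al. 2007). *There are constants $N_0$ and $\epsilon_0>0$ for which the following problem is $\Sigma_2^p$-hard. Given a 3-CNF formula $\psi(w,u)$ in which each variable occurs at most $N_0$ times, distinguish between these cases:*

- *(Y) For some $w$, every $u$ violates at least an $\epsilon_0$ fraction of the clauses.*
- *(N) For every $w$, some $u$ satisfies all clauses.*

**Fact 2** (Raz 1998). *For every $\epsilon_1>0$, there is $\eta<1$ with the following property. If a two-prover one-round game with at most eight answers per question has value at most $1-\epsilon_1$, then its $r$-fold parallel repetition has value at most $\eta^r$.*

For a fixed $w$, consider the following game. A verifier picks a uniformly random clause and then a uniformly random variable of that clause. The first prover receives the clause and assigns values to its variables. This answer is *valid* if it satisfies the clause and agrees with $w$. The second prover receives the variable and assigns it a value. The verifier accepts if the first answer is valid and the two answers agree.

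Suppose that $w$ is as in (Y). A deterministic strategy of the second prover defines an assignment $u$. On any clause violated by $(w,u)$, a valid answer must differ from $u$ in some variable. Hence, the value of the game is at most $1-\epsilon_0/3$. By Fact 2, the $r$-fold repetition has value at most $\eta^r$ for an absolute constant $\eta<1$.

We use the following notation for the repeated game.

- The questions are an $r$-tuple $q$ of clauses and an $r$-tuple $q'$ of variables. Their distribution $P(q,q')$ does not depend on $w$.
- The set $\Sigma_q$ of answers to $q$ has at most $8^r$ elements. An answer is valid if all its components are valid.
- If $P(q,q')>0$ and $\sigma\in\Sigma_q$, then $\sigma|_{q'}\in\mathbb B^r$ lists, component by component, the values that $\sigma$ gives to $q'$.
- The set $K_{q'}$ consists of the $w$-variables that occur in some $q$ with $P(q,q')>0$. It has at most $3rN_0$ elements, and their values determine which answers to these $q$ are valid.

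Our scenario sets are the locally budgeted set and its face

$$\Xi^{\le}=\Big\{\xi\ge0\ \Big|\ \sum_{\sigma\in\Sigma_q}\xi_{q\sigma}\le1\ \ \forall q\Big\},\qquad\Xi^{=}=\Big\{\xi\ge0\ \Big|\ \sum_{\sigma\in\Sigma_q}\xi_{q\sigma}=1\ \ \forall q\Big\}.$$

For fixed $r$, both are products of simplices of bounded dimension.

### 4.2. From Games to Ratios

Fix rational points $z,z'\in T$ and a rational $\theta\in(0,1)$. Let

$$\bar z=(1-\theta)z+\theta z',\qquad\bar f=(1-\theta)f(z)+\theta f(z').$$

**Items.** Create an item $j=(q',y)$ for each question $q'$ and each assignment $y$ to $K_{q'}$. Two items *conflict*, written $j\sim j'$, if their assignments disagree on some variable. A set of items is *stable* if it contains no conflict. For every $w$, the set

$$S_w=\{(q',w|_{K_{q'}})\mid q'\text{ is a question}\}$$

is stable. Conversely, given a stable set, we can extend its assignments to find a $w$ such that $S_w$ contains it.

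**Ratios.** Let $g:\mathbb B^r\to\{z,z'\}$ be a random map whose values are independent and equal $z'$ with probability $\theta$. Create an index $i=(q',y,g)$ for each item $(q',y)$ and each realization $g$. Let $j(i)=(q',y)$ and $\pi_i=P(q')\Pr(g)$. For $P(q,q')>0$ and $\sigma\in\Sigma_q$, set

$$\zeta_i(q,\sigma)=\begin{cases}g(\sigma|_{q'}),&\text{if }\sigma\text{ is valid under }y,\\ \bar z,&\text{otherwise.}\end{cases}$$

Define the affine map

$$z_i(\xi)=\big(s_i(\xi),t_i(\xi)\big)=(1,1)+\sum_qP(q\mid q')\sum_{\sigma\in\Sigma_q}\xi_{q\sigma}\big(\zeta_i(q,\sigma)-(1,1)\big).\tag{8}$$

For $\xi\in\Xi^\le$, this point is a convex combination of $z$, $z'$, and $(1,1)$, so it lies in $T$. For fixed $r$, the construction takes polynomial time, and $\sum_i\pi_i\le2^{3rN_0}$. For a stable set $S$, let

$$\Phi(S,\xi)=\sum_{i:\,j(i)\in S}\pi_i\,f(z_i(\xi)).$$

**Proposition 6.** *For every $\epsilon>0$, there is an $r$, independent of $\psi$, such that the following hold.*

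*(a) If $\psi(w,\cdot)$ is satisfiable, then $\Phi(S_w,\xi)=\bar f$ for some $\xi\in\Xi^=$.*

*(b) If $w$ is as in (Y), then $\Phi(S_w,\xi)\ge f(\bar z)-\epsilon$ for all $\xi\in\Xi^=$, and $\Phi(S_w,\xi)\ge\min\{f(\bar z),1\}-\epsilon$ for all $\xi\in\Xi^\le$.*

**Proof.** Note that $\Phi(S_w,\xi)=\mathbb E_{q'}\mathbb E_g\,f(z_i(\xi))$, where $i=(q',w|_{K_{q'}},g)$.

(a) Let $(w,u)$ satisfy $\psi$. For each $q$, put $\xi_{q\sigma}=1$ on the answer given by $(w,u)$. These answers are valid. For fixed $q'$, they all have the same restriction $\tau=\sigma|_{q'}$. Hence, $z_i(\xi)=g(\tau)$, and $\mathbb E_gf(g(\tau))=\bar f$.

(b) Fix $\xi\in\Xi^\le$. For each $q'$ and $\tau\in\mathbb B^r$, let

$$p_{q'}(\tau)=\sum_qP(q\mid q')\sum_{\sigma\text{ valid},\ \sigma|_{q'}=\tau}\xi_{q\sigma}.$$

Then $\sum_\tau p_{q'}(\tau)\le1$. Let the first prover answer $\sigma$ to $q$ with probability at least $\xi_{q\sigma}$. Independently, let the second prover answer $\tau$ to $q'$ with probability at least $p_{q'}(\tau)$. Randomization does not increase the value of a game, so

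$$\eta^r\ \ge\ \sum_{q,q'}P(q,q')\sum_{\sigma\text{ valid}}\xi_{q\sigma}\,p_{q'}(\sigma|_{q'})\ =\ \mathbb E_{q'}\sum_\tau p_{q'}(\tau)^2.\tag{9}$$

Let $\alpha_{q'}=\sum_qP(q\mid q')\sum_\sigma\xi_{q\sigma}\in[0,1]$ and $\hat z_{q'}=\alpha_{q'}\bar z+(1-\alpha_{q'})(1,1)$. By (8),

$$z_i(\xi)-\hat z_{q'}=\sum_\tau p_{q'}(\tau)\big(g(\tau)-\bar z\big).$$

The numbers $p_{q'}(\tau)$ do not depend on $g$. The vectors $g(\tau)-\bar z$ are independent, have mean zero, and have norm at most $|z-z'|$. Therefore, (9) gives

$$\mathbb E_{q'}\mathbb E_g\,|z_i(\xi)-\hat z_{q'}|^2\le|z-z'|^2\,\eta^r.$$

By the Cauchy–Schwarz inequality,

$$\Phi(S_w,\xi)\ge\mathbb E_{q'}f(\hat z_{q'})-L_f\,|z-z'|\,\eta^{r/2}.$$

Choose $r$ so that the last term is at most $\epsilon$. If $\xi\in\Xi^=$, then $\hat z_{q'}=\bar z$. In general, $f$ is monotone on every segment, so $f(\hat z_{q'})\ge\min\{f(\bar z),f(1,1)\}$. □

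### 4.3. The Lower Bound

**Proposition 7.** *Suppose that $f(\bar z)>\rho'\bar f$, where $\rho'\ge1$. Choose a rational $\epsilon>0$ with $f(\bar z)-2\epsilon>\rho'(\bar f+\epsilon)$, and choose $r$ as in Proposition 6. Let $\Xi=\Xi^=$; if $f(\bar z)\le1$, then $\Xi=\Xi^\le$ is also allowed. Suppose that from each $\psi$ we can build, in polynomial time, an instance of RFP and a polynomial-time map $x\mapsto S(x)$ from $X$ onto the stable sets such that*

$$\Big|\sum_{i\in I}\frac{A_i(x,\xi)}{B_i(x,\xi)}-\Phi(S(x),\xi)\Big|\le\epsilon\qquad\forall x\in X,\ \xi\in\Xi.\tag{10}$$

*Then the class of these instances is $\rho'$-hard.*

**Proof.** Let $L=\bar f+\epsilon$. In case (Y), take $w$ as in (Y) and $x$ with $S(x)=S_w$. By Proposition 6(b) and (10), $Z^\star\ge f(\bar z)-2\epsilon>\rho'L$.

For any $x\in X$, we can compute an assignment $w(x)$ with $S(x)\subseteq S_{w(x)}$. All terms of $\Phi$ are nonnegative. Hence, by Proposition 6(a) and (10),

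$$\psi(w(x),\cdot)\text{ is satisfiable}\quad\Longrightarrow\quad F(x)\le L.\tag{11}$$

In case (N), this gives $Z^\star\le L$. The first hardness property now follows from Fact 1.

Next, let $x$ be $\rho'$-optimal. In case (Y), we have $F(x)>L$, so $\psi(w(x),\cdot)$ is unsatisfiable by (11). In case (N), it is satisfiable. One further call to the NP oracle thus distinguishes the two cases, which proves the second property. □

We can now state the main result of this section.

**Theorem 2.** *Let $T$ be a shape, and let $1\le\rho'<\rho(T)$.*

*(a) The instances of shape $T$ are $\rho'$-hard, even if $\Xi$ is a product of simplices of bounded dimension.*

*(b) If $T=T(\delta_a,\delta_b)$, this remains true when $X=\mathbb B^n$, the nominal data are nonnegative, (2) holds, and $\Xi$ is a locally budgeted set that contains the nominal scenario $\xi=0$.*

**Proof.** (a) Rational points are dense in $T$. By (4), we can therefore choose rational $z,z',\theta$ with $f(\bar z)>\rho'\bar f$. Let $\Xi=\Xi^=$, and let $X$ be defined by $x_j+x_{j'}\le1$ for all $j\sim j'$. For each index $i$, with $j=j(i)$, use the ratio

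$$\frac{\pi_i\,s_i(\xi)\,x_j}{1+(t_i(\xi)-1)\,x_j}.$$

Recall that $z_i(0)=(1,1)$. Thus, (1) holds with $z_i(\xi)$ if $x_j=1$ and with $(1,1)$ if $x_j=0$. If $S(x)$ is the support of $x$, then the left-hand side of (10) is zero. Proposition 7 applies.

(b) Let $\kappa$ and $\beta$ be as in Proposition 2. Because $\rho(T)>1$, we have $\kappa>1$. Equation (4) holds for

$$z=\Big(1-\delta_a,\frac{1+\delta_b}\beta\Big),\qquad z'=(1+\delta_a,1+\delta_b),\qquad\theta=\frac1{1+\kappa}.$$

Write $\bar z=(\bar s,\bar t)$. Using $1+\delta_b\ge2\beta/(1+\beta)$ and then $\beta\le\kappa$, we obtain

$$\bar t=\frac{(1+\delta_b)(\kappa+\beta)}{\beta(1+\kappa)}\ge\frac{2(\kappa+\beta)}{(1+\beta)(1+\kappa)}\ge\frac{4\kappa}{(1+\kappa)^2}>\frac{2\kappa}{1+\kappa^2}=\bar s.$$

Hence, $\rho'\bar f<f(\bar z)<1$. Both inequalities survive a small perturbation of $z$ within $T$ and of $\theta$ to rational values. We may therefore take $\Xi=\Xi^\le$.

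Let $X=\mathbb B^n$. For each $i$, with $j=j(i)$, use the ratio

$$\frac{\pi_i\,s_i(\xi)\,x_j}{1/M+t_i(\xi)\,x_j+M\sum_{j'\sim j}x_{j'}},$$

where $M$ is a positive integer. The nominal data are nonnegative, and (2) holds because $z_i(\xi)\in T$.

Let $S(x)$ consist of the selected items that conflict with no selected item. This set is stable, and every stable set arises in this way. If $j\in S(x)$, the ratio differs from $\pi_if(z_i(\xi))$ by at most $2\pi_i/(M(1-\delta_b)^2)$. Otherwise, it lies in $[0,2\pi_i/M]$. Because $\sum_i\pi_i$ is bounded by a constant, (10) holds for a large enough constant $M$. □

Combining Theorems 1 and 2 with Proposition 2 gives a dichotomy.

**Corollary 1.** *If $T$ lies on a line through $(1,1)$ whose direction satisfies $\Delta_b(\Delta_a-\Delta_b)\le0$, then $\mathrm{CF}[Q]$ is exact for all instances of shape $T$. For every other shape $T$, these instances are $\rho'$-hard for some $\rho'>1$.*

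The exact cases include certain denominators ($\Delta_b=0$), as in the single-budget model of Mehmanchi et al. (2020). They also include certain numerators with arbitrarily coupled denominators ($\Delta_a=0$).

**Remark 1.** Some bound on the deviations is necessary for a constant guarantee. Because $\rho_\delta\to\infty$ as $\delta\to1$, unconstrained RFP with nonnegative coefficients is $\rho'$-hard for every constant $\rho'\ge1$.

## 5. Application: Robust Assortment Optimization

Under the mixed multinomial logit model, customer class $i$ has weight $\lambda_i>0$ and product $j$ has revenue $r_j>0$. Let the preference weights $\widetilde v_{ij}(\xi)$ be affine in $\xi$, with nominal values $v_{ij}\ge0$. The robust assortment problem is

$$\max_{x\in X}\ \min_{\xi\in\Xi}\ \sum_{i\in I}\lambda_i\,\frac{\sum_{j\in J}r_j\,\widetilde v_{ij}(\xi)\,x_j}{1+\sum_{j\in J}\widetilde v_{ij}(\xi)\,x_j}.\tag{12}$$

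Each preference weight appears in both a numerator and a denominator, so one might expect a better factor than for general RFP. The next result shows that the threshold is the same.

**Theorem 3.** *Fix a rational $\delta\in(0,1)$, and consider instances of (12) with $|\widetilde v_{ij}(\xi)-v_{ij}|\le\delta v_{ij}$ for all $i$, $j$, and $\xi\in\Xi$. For $T=T(\delta,\delta)$, the formulation $\mathrm{CF}[Q]$ returns a $\rho_\delta$-optimal assortment, and $\mathrm{CF}[Q_\epsilon]$ returns a $(\rho_\delta+\epsilon)$-optimal one. For every $1\le\rho'<\rho_\delta$, these instances are $\rho'$-hard, even if $X=\mathbb B^n$ and $\Xi$ is a locally budgeted set containing $0$.*

**Proof.** The instances satisfy (2) with $\delta_a=\delta_b=\delta$, so the guarantees follow from Theorem 1.

For hardness, let $c>0$, and let $z$ and $z'$ be the lower and upper endpoints of the segment

$$T_c=\Big\{\Big(s,\frac{1+cs}{1+c}\Big)\ \Big|\ 1-\delta\le s\le1+\delta\Big\}.$$

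This segment contains $(1,1)$, and $f=(1+c)s/(1+cs)$ increases along it.

Let $\kappa=\sqrt{(1+\delta)/(1-\delta)}$, $c=1/\sqrt{1-\delta^2}$, and $\theta=1/(1+\kappa)$. Then $s'/s=\kappa^2$ and $t'/t=(1+\kappa)/(1+1/\kappa)=\kappa$. By (4) and (6), $f(\bar z)=\rho_\delta\bar f$. The first coordinate of $\bar z$ is $\sqrt{1-\delta^2}<1$, so $f(\bar z)<1$. Perturb $c$ and $\theta$ to rational values for which $\rho'\bar f<f(\bar z)<1$. Apply the construction of Section 4.2 to $T_c$, with $\Xi=\Xi^\le$ and with $\epsilon$ and $r$ as in Proposition 7.

To encode conflicts, we use geometrically increasing revenues, as Désir et al. (2022) do for the deterministic problem. Number the items $1,\dots,n$, treat them as products, and set $r_j=M^j$ for an integer $M\ge2$. For each index $i$, with $j=j(i)$, create a class with

$$\lambda_i=\frac{(1+c)\,\pi_i}{c\,M^j},\qquad\widetilde v_{ij}(\xi)=c\,s_i(\xi),\qquad\widetilde v_{ij'}(\xi)=M\ \text{ for }j'\sim j,\ j'<j.$$

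All other preference weights are zero. The relative deviations are at most $\delta$.

Let $S(x)$ consist of the offered products that conflict with no offered product of smaller index. This set is stable, and every stable set arises in this way.

If $j\in S(x)$, then class $i$ contributes exactly $\pi_if(z_i(\xi))$. Otherwise, the class buys product $j$ with probability at most $2c/M$, and any other purchase yields at most $M^{j-1}$. Its contribution is then at most $\pi_i(1+c)(2c+1)/(cM)$. Thus, (10) holds for a large enough constant $M$. All numbers have polynomial encoding length, and Proposition 7 completes the proof. □

**Remark 2.** The case study of Mehmanchi et al. (2020) uses deviations of 50%. At that level, $\mathrm{CF}[Q]$ secures more than 92.8% of the optimal worst-case revenue under any polyhedral dependence among the preference weights. Unless the polynomial hierarchy collapses, no MILP that can be built in polynomial time guarantees 92.9%.

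## 6. Conclusion

We have determined how well polynomial-size MILPs can approximate robust multiple-ratio fractional 0-1 programs under polyhedral uncertainty of a given shape $T$. Convexifying each ratio separately, while keeping the coupling between ratios, loses at most the factor $\rho(T)$ in (3). Unless the polynomial hierarchy collapses, no polynomial-time use of a MILP solver achieves a smaller factor.

These are worst-case results, and we have not tested the formulations computationally. The lower bound uses many local budgets and an unbounded number of ratios. For a single continuous budget shared by all ratios, Theorem 1 applies, but we do not know whether its factor is the best possible. Coupled sets defined by a cardinality constraint are nonconvex and are not covered by Theorem 1. Finding the thresholds in these two cases is a natural next step.

## Appendix A. Proof of Proposition 3

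*Membership.* For fixed $x$, the objective depends on $\xi$ through $2m$ affine functions. By Carathéodory's theorem, $F(x)<L$ if and only if some convex combination of $2m+1$ vertices of $\Xi$ has value below $L$. Vertices have polynomial encoding length. Once they are guessed, the existence of suitable weights is a polynomial system with a fixed number of variables and fixed degree. Such systems are decidable in polynomial time (Renegar 1992). Hence, testing $F(x)\ge L$ is in coNP, and the problem is in $\Sigma_2^p$.

*Hardness.* Let $\psi(w,u)$ have $N$ variables, the first $k$ of which form $w$, and exactly three literals per clause. Deciding whether $\psi(w,\cdot)$ is unsatisfiable for some $w$ is $\Sigma_2^p$-hard (Stockmeyer 1976). We adapt a construction of Matsui (1996).

Let $\Xi$ consist of all pairs $(y,Y)$, with $y\in[0,1]^N$ and $Y$ symmetric, that satisfy two conditions. First, the literal values ($y_l$ or $1-y_l$) in each clause sum to at least one. Second,

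$$Y_{ll}=y_l,\qquad\max\{0,y_l+y_{l'}-1\}\le Y_{ll'}\le\min\{y_l,y_{l'}\}\quad(l\ne l').$$

Taking all $y_l=1/2$ shows that $\Xi$ is nonempty. Define

$$p=\sum_l3^ly_l,\qquad q=\sum_{l,l'}3^{l+l'}Y_{ll'}.$$

Average the two upper bounds on $Y_{ll'}$ with weights $1-y_l$ and $y_l$, and do the same with the two lower bounds. This gives $|Y_{ll'}-y_ly_{l'}|\le y_l(1-y_l)$. Therefore,

$$q-p^2\ge\sum_ly_l(1-y_l)\,3^l\Big(3^l-2\sum_{l'<l}3^{l'}\Big)\ge9\sum_ly_l(1-y_l).\tag{A.1}$$

Let $U=3^{N+1}$ and $K=\lceil10U/\delta\rceil$, so that $p\le U$, $k\le U$, and $q\le U^2$. With unconstrained binary variables $x_0,\dots,x_k$, use the objective

$$\frac{K^2+\big(2Kp+q+\sum_{l\le k}y_l\big)x_0+\sum_{l=1}^k(1-2y_l)x_l}{K+p\,x_0}+\frac{(K-p)\,x_0}{1}.$$

The first numerator deviates from its nominal value by at most $2KU+U^2+3U\le\delta K^2$, and $p\le\delta K$. Hence, the instance has shape $T(\delta,\delta)$.

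If $x_0=0$, the objective is less than $2K$. If $x_0=1$ and $w=(x_1,\dots,x_k)$, it equals

$$2K+\frac{E}{K+p},\qquad\text{where }E=q-p^2+\sum_{l=1}^k|w_l-y_l|.$$

If $\psi(w,\cdot)$ is satisfiable, then a satisfying assignment $y$ with $Y=yy^\top$ gives $E=0$.

Now suppose that $\psi(w,\cdot)$ is unsatisfiable, and take any $(y,Y)\in\Xi$. If some $y_l\in[1/3,2/3]$, then $E\ge2$ by (A.1). Otherwise, every clause has a literal of value greater than $2/3$, so rounding $y$ satisfies $\psi$. The rounded vector must then differ from $w$ in one of the first $k$ coordinates, and $E\ge2/3$.

Because $K+p\le2K$, we conclude that $Z^\star\ge2K+1/(3K)$ if and only if $\psi(w,\cdot)$ is unsatisfiable for some $w$. For $m>2$, add ratios that are identically zero. □

## References

Bellare M, Rogaway P (1995) The complexity of approximating a nonlinear program. *Math. Programming* 69:429–441.

Ben-Tal A, den Hertog D, Vial JP (2015) Deriving robust counterparts of nonlinear uncertain inequalities. *Math. Programming* 149:265–299.

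Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Borrero JS, Gillen C, Prokopyev OA (2017) Fractional 0–1 programming: Applications and algorithms. *J. Global Optim.* 69(1):255–282.

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2):893–904.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4):634–652.

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2):268–292.

Freund RW, Jarre F (2001) Solving the sum-of-ratios problem by an interior-point method. *J. Global Optim.* 19(1):83–102.

Goerigk M, Lendl S (2021) Robust combinatorial optimization with locally budgeted uncertainty. *Open J. Math. Optim.* 2.

Gómez A, Xie W (2022) A note on quadratic constraints with indicator variables: Convex hull description and perspective relaxation. arXiv:2209.01433.

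Gorissen BL (2015) Robust fractional programming. *J. Optim. Theory Appl.* 166(2):508–528.

Grüne C, Wulf L (2025) Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. *Integer Programming and Combinatorial Optimization* (Springer, Cham), 256–269.

Haviv I, Regev O, Ta-Shma A (2007) On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory Comput.* 3:45–60.

He T, Wu Z, Zhang Y (2026) Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bureau Standards* 49(4):263–265.

Laraki R (2004) On the regularity of the convexification operator on a compact set. *J. Convex Anal.* 11(1):209–234.

Locatelli M, Schoen F (2014) On convex envelopes for bivariate functions over polytopes. *Math. Programming* 144:65–91.

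Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9(2):113–119.

Mehmanchi E, Gómez A, Prokopyev OA (2019) Fractional 0-1 programs: Links between mixed-integer linear and conic quadratic formulations. *J. Global Optim.* 75(2):273–339.

Mehmanchi E, Gillen CP, Gómez A, Prokopyev OA (2020) On robust fractional 0-1 programming. *INFORMS J. Optim.* 2(2):96–133.

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3):763–803.

Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13(3):255–352.

Rusmevichientong P, Topaloglu H (2012) Robust assortment optimization in revenue management under the multinomial logit choice model. *Oper. Res.* 60(4):865–882.

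Şen A, Atamtürk A, Kaminsky P (2018) A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model. *Oper. Res.* 66(4):994–1003.

Stockmeyer LJ (1976) The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3(1):1–22.

Tawarmalani M, Sahinidis NV (2001) Semidefinite relaxations of fractional programs via novel convexification techniques. *J. Global Optim.* 20(2):133–154.

Watson GS (1955) Serial correlation in regression analysis. I. *Biometrika* 42:327–341.

Woeginger GJ (2021) The trouble with the second quantifier. *4OR* 19(2):157–181.
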